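# Exact limits of the ℓ₁-relaxation of sparse PCA on random instances with sublinear sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse principal component analysis (SPCA) seeks the direction of largest variance that uses at most $k$ of $n$ features. Dey, Mazumder and Wang obtain dual bounds by replacing the cardinality constraint with $\|x\|_1\le\sqrt k$. This loses a factor approaching $2$ in the worst case, but usually much less in their experiments. We determine the loss when the eigenvectors are uniformly random, $n\to\infty$ and $k=o(n)$. For every spectrum, with high probability, the factor is at most $c_*+o(1)$, where $c_*=\max_{t>0}(1-e^{-t})(1+1/t)=1.2984\ldots$. If also $k\to\infty$, this constant is attained by the sample covariance of about $0.622\,k\log(n/k)$ white Gaussian samples. There the gap survives any $\exp(o(k\log(n/k)))$ valid linear inequalities in $(x,|x|)$, even if they are chosen after seeing the data. In the same regime we find the exact sample threshold of the $\ell_1$-constrained estimator for Gaussian data with a flat $k$-sparse spike of fixed strength. Below it, the estimator is asymptotically orthogonal to the spike for every $\ell_1$ radius. For weak spikes, the cardinality-constrained estimator succeeds with about half as many samples.

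## 1. Introduction

Let $Y\in\mathbb R^{m\times n}$ hold $m$ centered samples of $n$ features, and let $A=\frac1mY^\top Y$. Principal component analysis maximizes $x^\top Ax$ over unit vectors. The maximizer normally involves every feature, which makes it hard to interpret. The sparse version allows only $k$ features:
$$\lambda^k(A)=\max\{x^\top Ax:\ \|x\|_2=1,\ \|x\|_0\le k\}.\tag{SPCA}$$
This problem is NP-hard, so heuristic solutions are assessed against upper (dual) bounds. Dey, Mazumder and Wang [6] derive such bounds from
$$\mathrm{OPT}_{\ell_1}=\max\{x^\top Ax:\ \|x\|_2\le1,\ \|x\|_1\le\sqrt k\}.\tag{$\ell_1$-relax}$$
They prove $\mathrm{OPT}_{\ell_1}\le(1+\sqrt{k/(k+1)})^2\lambda^k(A)$. They then relax further to convex integer programs (IPs) with cutting planes, and report gaps far below this guarantee. The $\ell_1$-constrained problem is also an established estimator [10], although it too is NP-hard [13].

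The worst case is understood. Argyriou, Foygel and Srebro [1] showed that the elastic-net and $k$-support norms differ by less than a factor $\sqrt2$, which is optimal as $k\to\infty$. Equivalently, the supremum of $\mathrm{OPT}_{\ell_1}/\lambda^k(A)$ is $2$. The bad examples in [1] and [5] correspond to rank-one matrices with a specially shaped eigenvector.

Less is known for random data. Upper bounds on the relaxation follow from Gordon's inequality [9] or from nets [11]. Error bounds for $\ell_1$-constrained PCA are known up to constants [17]. For $\lambda^k$ of Wishart matrices there are union bounds [2], and exact asymptotics when $k$ grows very slowly and $m$ is large [4]. All-or-nothing thresholds are known for optimal estimators in additive Gaussian models [15]. To our knowledge, neither the exact gap of the relaxation nor its exact recovery threshold has been determined.

Our goal is to determine both for $k=o(n)$. With uniformly random eigenvectors, the gap is asymptotically at most $29.85\%$, whatever the spectrum. For growing $k$, white noise attains this bound. Reducing it by a constant with linear cuts in $(x,|x|)$ takes $\exp(\Omega(k\log(n/k)))$ cuts. The construction behind this example also gives the recovery threshold for a flat sparse spike in Gaussian data.

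Several ingredients come from earlier work. Our lower bounds use vectors with a few large entries and many tiny ones, the shape that is extremal in [1]. Here the tiny entries are selected in response to the large ones. Our formulas involve Wasserstein distance and relative entropy, which also appear in bounds for projection pursuit [14]. The contribution concerns the relaxation. The two statements about (SPCA) itself, Propositions 1 and 4, are benchmarks obtained by standard moment methods. The first combines a second moment with concentration, following Frieze [8], and truncates as in the multivariate covering lemma [7].

## 2. Main results

We write $\|\cdot\|$ for the Euclidean or operator norm, $|x|$ for the entrywise absolute value, and $x_S$ for the restriction of $x$ to $S$. Let $\|w\|_{(k)}=\max_{|S|=k}\|w_S\|$, and let
$$S_k=\{x:\|x\|\le1,\ \|x\|_0\le k\},\qquad B_t=\{x:\|x\|\le1,\ \|x\|_1\le t\},\qquad T_k=B_{\sqrt k}.$$
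**Throughout, $n\to\infty$ and $k=o(n)$.** Put
$$\nu=\log(n/k),\qquad L=k\nu,\qquad \tau=\sqrt{2\nu}.$$
Then $k=o(L)$ and $L=o(n)$. If $k\to\infty$, then also $\log n=o(L)$. "Whp" means with probability tending to one. For random quantities, $o(\cdot)$ and $O(\cdot)$ hold in probability. The matrix $G\in\mathbb R^{m\times n}$ and the vectors $g\in\mathbb R^m$, $h\in\mathbb R^n$ are independent and standard Gaussian.

A *cut* is an inequality $w^\top|x|\le\|w\|_{(k)}$ with $w\ge0$. This covers every inequality $p^\top x+q^\top|x|\le c$ valid on $S_k$. Indeed, for $w=(|p|+q)_+$, validity gives $c\ge\|w\|_{(k)}$, and the left side is at most $w^\top|x|$. Let $\mathrm{OPT}_{\ell_1}(\mathcal W)$ be the value of ($\ell_1$-relax) after adding a family $\mathcal W$ of cuts, possibly empty.

Section 2.1 gives the sharp ratio. Section 2.2 applies it to the IPs of [6], and Section 2.3 treats estimation.

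### 2.1. Quality of the ℓ₁-relaxation under random eigenvectors

Let $t_*=1.7932\ldots$ be the positive root of $e^t=1+t+t^2$. Differentiation shows that
$$c_*:=\max_{t>0}\,(1-e^{-t})\Big(1+\frac1t\Big)=\frac{(1+t_*)^2}{1+t_*+t_*^2}=1.2984\ldots$$

**Theorem 1.** *Fix $\varepsilon>0$.*

*(a) Let $A\succeq0$ be a random matrix whose law is invariant under orthogonal conjugation. Then whp $\mathrm{OPT}_{\ell_1}\le(c_*+\varepsilon)\lambda^k(A)$.*

*(b) Let $k\to\infty$ and $A=\frac1mG^\top G$, with $m/L\to2/t_*^2=0.6219\ldots$. There is $c=c(\varepsilon)>0$ such that whp*
$$\mathrm{OPT}_{\ell_1}(\mathcal W)\ge(c_*-\varepsilon)\lambda^k(A)$$
*simultaneously for all families $\mathcal W$ of at most $e^{cL}$ cuts.*

Theorem 1 comes from a formula for the value of the relaxation. Let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m)$, where $\lambda_1\ge\dots\ge\lambda_m\ge0$ and $\lambda_1>0$. Both $m$ and $\Lambda$ may depend arbitrarily on $n$. We consider two models:

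- the *Gaussian model*, $A=G^\top\Lambda G$;
- the *Haar model*, $A=nO^\top\Lambda O$, where $m=n$ and $O$ is a uniformly random orthogonal matrix.

Maximizing over $s\in[1,\infty)^m$, define
$$V_1=\max\Big\{\sum_i\lambda_is_i^2:\ \sum_i(s_i-1)^2\le2L\Big\},$$
$$V_0=\max\Big\{\sum_i\lambda_is_i^2:\ \sum_i(s_i^2-1-2\log s_i)\le2L\Big\}.$$

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. In either model:*

*(a) Whp $\mathrm{OPT}_{\ell_1}\le(1+\varepsilon)V_1$.*

*(b) If $k\to\infty$, there is $c=c(\varepsilon)>0$ such that whp $\mathrm{OPT}_{\ell_1}(\mathcal W)\ge(1-\varepsilon)V_1$ simultaneously for all families of at most $e^{cL}$ cuts.*

**Proposition 1.** *In either model, $\lambda^k(A)/V_0\to1$ in probability.*

Theorems 1 and 2 are proved in Section 3, and Proposition 1 in Appendix A.

To interpret the formulas, compare $N(0,\mathrm{diag}(s_i^2))$ with $N(0,I)$. The constraint in $V_0$ bounds their relative entropy by $L$. The constraint in $V_1$ bounds their squared Wasserstein distance by $2L$. So in the limit, passing from $\ell_0$ to $\ell_1$ amounts to applying Talagrand's transport–entropy inequality [16].

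### 2.2. Consequences for the convex integer programs

The models Convex-IP and Pert-Convex-IP of [6] are recalled in Appendix B.

**Proposition 2.** *Theorem 1(b) also holds for the optimal values of Convex-IP and Pert-Convex-IP with at most $e^{cL}$ added cuts. This is so for every nonnegative spectral shift and every number of splitting points.*

The exponent $L$ has the correct order.

**Proposition 3.** *For fixed $\eta\in(0,1)$, some family of $e^{(1+o(1))L}$ cuts satisfies $\mathrm{OPT}_{\ell_1}(\mathcal W)\le(1-\eta)^{-2}\lambda^k(A)$ for all $A\succeq0$.*

Both propositions are proved in Appendix B.

### 2.3. The ℓ₁-relaxation as an estimator

Fix $\beta>0$. Let $v$ have $k$ nonzero entries, each $\pm1/\sqrt k$. Let the rows of $Y$ be independent $N(0,I+\beta vv^\top)$ vectors, and let $A=\frac1mY^\top Y$. Assume $k\to\infty$ and $m/L\to\alpha\in(0,\infty)$. Define
$$\alpha_1=\frac{2}{(\sqrt{1+\beta}-1)^2},\qquad \alpha_0=\frac2{\beta-\log(1+\beta)}.$$

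**Theorem 3.** *In this model, fix $\varepsilon\in(0,1)$.*

*(a) If $\alpha>\alpha_1$, then whp every maximizer of ($\ell_1$-relax) has $|v^\top x|\ge1-\varepsilon$.*

*(b) If $\alpha<\alpha_1$, then whp, simultaneously for all $t\ge1$, every maximizer of $x^\top Ax$ over $B_t$ has $|v^\top x|<\varepsilon$.*

For $t\ge1$ the extreme points of $B_t$ are unit vectors. Hence (b) covers the unit-norm estimator of [10], under any rule for tuning its radius.

**Proposition 4.** *In the same model, if $\alpha>\alpha_0$, then whp every maximizer of (SPCA) has $|v^\top x|\ge1-\varepsilon$.*

The proofs are in Section 4 and Appendix C. With $\kappa=\sqrt{1+\beta}-1$,
$$\frac{\alpha_1}{\alpha_0}=1+\frac{2(\kappa-\log(1+\kappa))}{\kappa^2}\in(1,2),$$
and this ratio tends to $2$ as $\beta\to0$. For $\alpha_0<\alpha<\alpha_1$, (SPCA) recovers the spike while the entire $\ell_1$ solution path misses it.

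## 3. Proof of Theorems 1 and 2

### 3.1. Gaussian facts

**(G1)** A $K$-Lipschitz function $f$ of a standard Gaussian vector has variance at most $K^2$. Moreover, $\Pr(\pm(f-\mathbb Ef)\ge t)\le e^{-t^2/2K^2}$ [3].

**(G2)** The expected maximum of $M$ independent standard normals is $(1+o(1))\sqrt{2\log M}$ as $M\to\infty$.

**(G3)** (Gordon [9].) For compact $\mathcal K\subset\mathbb R^m\times\mathbb R^n$ and continuous $\psi$,
$$\mathbb E\max_{(u,x)\in\mathcal K}\big[u^\top Gx+\psi(u,x)\big]\le\mathbb E\max_{(u,x)\in\mathcal K}\big[\|x\|g^\top u+\|u\|h^\top x+\psi(u,x)\big].$$
To obtain this form, add $\|u\|\|x\|$ times an independent normal on the left. The variances then agree, and the left covariance exceeds the right by
$$(\|u\|\|u'\|-u^\top u')(\|x\|\|x'\|-x^\top x')\ge0.$$
Apply Slepian's lemma [12, Corollary 3.12], and remove the extra term by Jensen's inequality. In particular, $\mathbb E\max_{x\in K}\|Gx\|\le\sqrt m+\mathbb E\max_{x\in K}h^\top x$ for $K$ in the unit ball.

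**(G4)** For $0<t\le\sqrt n$, put $\sigma=\sqrt{2\log(n/t^2)}$ and $\zeta=\|(|h|-\sigma)_+\|$. Then
$$h^\top x\le\sigma\|x\|_1+\zeta\|x\|,\qquad \mathbb E\zeta^2\le ne^{-\sigma^2/2}=t^2.$$
The second bound follows from $e^{-(\sigma+y)^2/2}\le e^{-\sigma^2/2}e^{-y^2/2}$ for $y\ge0$. Unless stated otherwise, we take $t=\sqrt k$, so $\sigma=\tau$.

**(G5)** Let $K$ be a symmetric subset of the unit ball, and let $w\ge\max\{1,\mathbb E\sup_Kh^\top x\}$. Then, for an absolute constant $C$,
$$\mathbb E\sup_{x\in K}\big|\|Gx\|^2-m\|x\|^2\big|\le C(w\sqrt m+w^2).$$
This follows from (G1) and the bound $\mathbb E\sup_K|\|Gx\|-\sqrt m\|x\||\le Cw$ [18, Theorem 9.1.1].

### 3.2. Comparing the two formulas

Write $\|z\|_\Lambda^2=z^\top\Lambda z$ and $D=\sum_i\lambda_i+L\lambda_1$. Note that $\lambda_1=o(D)$.

**Lemma 1.** *We have*
$$V_0=\min_{\mu>\lambda_1}\Big[2L\mu-\mu\sum_i\log\Big(1-\frac{\lambda_i}\mu\Big)\Big],\qquad V_1=\min_{\mu>\lambda_1}\Big[2L\mu+\sum_i\frac{\mu\lambda_i}{\mu-\lambda_i}\Big].$$
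*Each of $V_0,V_1$ has a maximizer at which its constraint is tight. Moreover, $D\le V_0\le V_1\le c_*V_0$.*

*Proof.* For $\mu>\lambda_1$,
$$\max_{s\ge1}\big[\lambda_is^2-\mu(s^2-1-2\log s)\big]=-\mu\log(1-\lambda_i/\mu),$$
$$\max_{s\ge1}\big[\lambda_is^2-\mu(s-1)^2\big]=\frac{\mu\lambda_i}{\mu-\lambda_i}.$$
The maximizers are $s^2=\mu/(\mu-\lambda_i)$ and $s=\mu/(\mu-\lambda_i)$, respectively. As $\mu$ runs from $\lambda_1$ to $\infty$, the constraint value at these points falls continuously from $\infty$ to $0$. Choosing $\mu$ so that it equals $2L$ proves both formulas and the tightness.

The choice $s_1^2=1+L$, with all other $s_i=1$, gives $V_0\ge D$. The inequality $\log s\le s-1$ gives $V_0\le V_1$.

Finally, put $y=1-e^{-t}$ in the definition of $c_*$. This gives $y/(c_*-y)\le-\log(1-y)$ on $[0,1)$. Let $\mu$ be optimal for $V_0$, and use $c_*\mu$ in the formula for $V_1$. Taking $y=\lambda_i/\mu$ in each term yields $V_1\le c_*V_0$. ∎

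### 3.3. The upper bound in the Gaussian model

Let $F_1=\max_{x\in T_k}\|Gx\|_\Lambda=\sqrt{\mathrm{OPT}_{\ell_1}}$. By (G4), $h^\top x\le r:=\sqrt{2L}+\zeta$ on $T_k$. Apply (G3) with $u$ in the symmetric set $\{\Lambda^{1/2}y:\|y\|\le1\}$:
$$\mathbb EF_1\le\mathbb E\max_u\big[g^\top u+r\|u\|\big]=\mathbb E\max_{\|z\|\le r}\|g+z\|_\Lambda.$$
For $\mu>\lambda_1$,
$$\lambda_i(g_i+z_i)^2\le\mu z_i^2+\frac{\mu\lambda_i}{\mu-\lambda_i}g_i^2.$$
Also $\mathbb Er^2\le2L(1+1/\tau)^2$. Lemma 1 therefore gives $(\mathbb EF_1)^2\le(1+1/\tau)^2V_1$. By (G1), $\operatorname{Var}F_1\le\lambda_1=o(V_1)$. This proves Theorem 2(a) in the Gaussian model.

### 3.4. The lower bound in the Gaussian model

Assume $k\to\infty$ and put $\eta=\varepsilon/16$. We spend the $\ell_2$ budget on a few coordinates and the $\ell_1$ budget on many others. The first part produces a standard Gaussian vector. The second moves it by about $\sqrt{2L}$ in a direction of our choice.

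**Step 1: the direction.** Let $s$ maximize $V_1$ and put $b_i=s_i-1$, so $\sum_ib_i^2=2L$. Define
$$z_i(g)=\begin{cases}b_ig_i,&b_i\le1/\eta,\\ b_i,&b_i>1/\eta,\end{cases}\qquad u(g)=\frac{z(g)}{\|z(g)\|}.$$
The variable $\|z\|^2$ has mean $2L$ and variance at most $4L/\eta^2$. Hence $\|z-\sqrt{2L}\,u\|_\Lambda=o(\sqrt D)$.

For $b>1/\eta$ we have $1+b^2\ge(1-2\eta)(1+b)^2$. Thus $\mathbb E\|g+z\|_\Lambda^2\ge(1-2\eta)V_1$. By (G1), the variance of $\|g+z\|_\Lambda$ is at most $(1+1/\eta)^2\lambda_1=o(D)$. So whp
$$\|g+\sqrt{2L}\,u(g)\|_\Lambda\ge(1-3\eta)\sqrt{V_1}.\tag{1}$$

**Step 2: many nearly optimal points.** Let $r=\lfloor\eta^2k\rfloor$ and $p=\lceil k/\eta^2\rceil$. Let $N_1$ consist of the first $\lceil n/2\rceil$ features. Among the other features, fix $p$ disjoint blocks of size $M=\lfloor\lfloor n/2\rfloor/p\rfloor$. Then $\log M=\nu+O(1)$.

For $R\subset N_1$ with $|R|=r$, the vector $g_R=G\mathbf 1_R/\sqrt r$ is standard Gaussian. Put $u_R=u(g_R)$. In each block, select the column of $G$ with the largest inner product with $u_R$. Let $d_R$ equal $\sqrt k/p$ on the selected features and zero elsewhere. Put $x_R=\mathbf 1_R/\sqrt r+d_R$. Then
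$$\|d_R\|\le\eta,\qquad\|x_R\|\le1+\eta,\qquad\|x_R\|_1\le(1+\eta)\sqrt k.\tag{2}$$

Condition on the columns in $N_1$. The component of $Gd_R$ along $u_R$ is $\sqrt k$ times the average of the $p$ block maxima. By (G1) and (G2), it equals $(1+o(1))\sqrt{2L}$. The selection does not depend on the components orthogonal to $u_R$. So the rest of $Gd_R$ has law $N(0,\frac kp(I-u_Ru_R^\top))$. Its $\Lambda$-norm has mean at most $\eta\sqrt D$ and variance $o(D)$. Hence whp
$$\|Gd_R-\sqrt{2L}\,u_R\|_\Lambda\le2\eta\sqrt{V_1}.$$

Call $R$ *good* if $\|Gx_R\|_\Lambda\ge(1-5\eta)\sqrt{V_1}$. By (1), each $R$ is good with the same probability $1-o(1)$. By Markov's inequality, whp at least half of all $R$ are good. Fix any $G$ with this property.

**Step 3: avoiding the cuts.** Let $\mathcal W$ be any family of at most $e^{\eta^4L/2}$ cuts, scaled so that $\|w\|_{(k)}=1$. Let $S(w)$ index the $k$ largest entries of $w$. All other entries are at most $1/\sqrt k$, so
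$$w^\top|x|\le\|x_{S(w)}\|+\|x\|_1/\sqrt k.\tag{3}$$
For uniformly random $R$,
$$\Pr\big(|R\cap S(w)|\ge\eta^2r\big)\le2^r(2k/n)^{\eta^2r}=e^{-(\eta^4-o(1))L}.$$
By a union bound, some good $R$ has $|R\cap S(w)|<\eta^2r$ for all $w\in\mathcal W$. Then $\|(x_R)_{S(w)}\|\le2\eta$ for all these $w$.

By (2) and (3), the point $x_R/(1+3\eta)$ lies in $T_k$ and satisfies every cut. Its value is at least
$$\Big(\frac{1-5\eta}{1+3\eta}\Big)^2V_1\ge(1-\varepsilon)V_1.$$
This proves Theorem 2(b) in the Gaussian model.

### 3.5. Passing to the Haar model

**Lemma 2.** *For $m=n$, the two models can be coupled so that*
$$\mathbb E\sup_{x\in T_k}\big|x^\top(nO^\top\Lambda O-G^\top\Lambda G)x\big|\le C(L/n)^{1/4}D.$$

*Proof.* Apply Gram–Schmidt to the rows of $G$. This gives $G=TO$, where $T$ is lower triangular and $O$ is uniform and independent of $T$. Let $G_j$ consist of the first $j$ rows of $G$, and let $P_j$ project onto their span. Put
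$$\Delta_j=\sup_{x\in T_k}\big|n\|P_jx\|^2-\|G_jx\|^2\big|.$$

Given $P_j$, the first $j$ rows of $O$ form a uniform orthonormal basis of its range, independent of $T$. Hence $\mathbb E[G_j^\top G_j\mid P_j]=nP_j$. Jensen's inequality, (G4) and (G5) give
$$\mathbb E\sup_{T_k}\big|n\|P_jx\|^2-j\|x\|^2\big|\le\mathbb E\sup_{T_k}\big|\|G_jx\|^2-j\|x\|^2\big|\le C(\sqrt{jL}+L).\tag{4}$$
Thus $\mathbb E\Delta_j\le C\sqrt{L/j}\,(j+L)$.

We also have $\Delta_j\le\|G_jG_j^\top-nI\|\sup_{T_k}\|P_jx\|^2$. The first factor depends only on $T$ and the second only on $O$. By (G5) applied to $G_j^\top$, the first has mean at most $C\sqrt{nj}$. By (4), the second has mean at most $C(j+L)/n$. Thus $\mathbb E\Delta_j\le C\sqrt{j/n}\,(j+L)$.

The geometric mean of the two bounds is $C(L/n)^{1/4}(j+L)$. With $\lambda_{n+1}=0$, the matrix in the lemma equals
$$\sum_j(\lambda_j-\lambda_{j+1})(nP_j-G_j^\top G_j).$$
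Since $\sum_j(\lambda_j-\lambda_{j+1})(j+L)=D$, the lemma follows. ∎

*Proof of Theorem 2.* Sections 3.3 and 3.4 cover the Gaussian model. By Lemma 2, the two objectives differ by $o(V_1)$ uniformly on $T_k$. This transfers both statements to the Haar model. ∎

*Proof of Theorem 1.* For (a), condition on the spectrum, which we may assume is nonzero. The matrix then follows the Haar model. Theorem 2 and Proposition 1 hold along every sequence of spectra, so their failure probabilities tend to zero uniformly in the spectrum. Now use $V_1\le c_*V_0$.

For (b), take $\lambda_i=1/m$ and $a=\sqrt{2L/m}\to t_*$. The maximizers in Lemma 1 have equal coordinates. Therefore
$$V_1=(1+a)^2,\qquad V_0-1-\log V_0=a^2,\quad V_0>1.\tag{5}$$
Since $e^{t_*}-1-t_*=t_*^2$, we get $V_0\to e^{t_*}$ and $V_1/V_0\to c_*$. Apply Theorem 2(b) and Proposition 1. ∎

## 4. Proof of Theorem 3

Let $S$ be the support of $v$ and let $\Sigma=I+\beta vv^\top$. Write $Y=G\Sigma^{1/2}$, where $\Sigma^{1/2}=I+\kappa vv^\top$. Outside $S$, the columns of $Y$ and $G$ agree. By (G3), the column submatrices $G_S$ and $Y_S$ have norm $O(\sqrt L)$.

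Put $a=\sqrt{2/\alpha}$, so that $\tau\sqrt k=(a+o(1))\sqrt m$. The condition $\alpha>\alpha_1$ is equivalent to $a<\kappa$. For a vector $x$, write $\omega=|v^\top x|$. Since $v$ is flat,
$$\|x_S\|_1\ge\omega\sqrt k.\tag{6}$$

### 4.1. Above the threshold

Apply (G3) to the pairs $(u,\Sigma^{1/2}x)$ with $\|u\|=1$ and $x\in T_k$. Together with (G4), this gives
$$\mathbb E\max_{x\in T_k}\Big[\|Yx\|-\sqrt m\|\Sigma^{1/2}x\|-\tau\|x_{S^c}\|_1\Big]\le\mathbb E\Big[(1+\kappa)\big(|\|g\|-\sqrt m|+\|h_S\|\big)+\zeta\Big]=O(\sqrt k).$$
The maximum is nonnegative, so it is $o(\sqrt m)$ by Markov's inequality. Also $\|\Sigma^{1/2}x\|\le1+\kappa\omega$. By (6), uniformly on $T_k$,
$$\|Yx\|/\sqrt m\le1+\kappa\omega+a(1-\omega)+o(1).$$
The feasible point $v$ has $\|Yv\|/\sqrt m=1+\kappa+o(1)$. Every maximizer therefore satisfies $(\kappa-a)(1-\omega)\le o(1)$, which proves (a).

### 4.2. Below the threshold

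Now $a>\kappa$. Fix $\delta\in(0,1/8)$ with $a\sqrt{1-4\delta}>\kappa$, and set
$$t_1=\sqrt k\,e^{\delta\nu/2},\qquad t_2=\sqrt k\,e^{\delta\nu}.$$
The best value that ignores the spike is
$$F(t)=\max\{\|Yx\|:x\in B_t,\ x_S=0\}.$$
We show that whp $\|Yx\|<F(t)$ for all $t\ge1$ and all $x\in B_t$ with $\omega\ge\varepsilon$.

Let $f_p(t)=\mathbb E\max_{x\in B_t}\|G'x\|$, where $G'$ is an $m\times p$ standard Gaussian matrix. This function is nondecreasing in $p$ and $t$, continuous in $t$, and at most $\sqrt m+\sqrt p$. We have $\mathbb EF(t)=f_{n-k}(t)$.

Choose $O(\sqrt n)$ radii in $[0,\sqrt n]$, including the endpoints, such that $f_{n-k}$ increases by at most one between neighbors. Both $F$ and $f_{n-k}$ are constant beyond $\sqrt n$. Monotonicity, (G1) and a union bound give
$$\sup_{t\ge0}|F(t)-f_{n-k}(t)|=O(\sqrt{\log n})=o(\sqrt L).\tag{7}$$

The next two lemmas compare the return on $\ell_1$ budget spent on the spike with the return on noise.

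**Lemma 3.** *Uniformly over $\|x\|\le1$,*
$$\|Yx\|\le f_n(\|x_{S^c}\|_1+2)+\kappa\omega\sqrt m+o(\sqrt L).$$

*Proof.* We have $\|Yx\|\le\|Gx\|+\kappa\omega\|Gv\|$ and $\|Gv\|=\sqrt m+O(1)$. It remains to bound $\|Gx\|$.

Fix $\eta>0$. Round each entry of $x_S$ toward zero to a multiple of $\eta/\sqrt k$, obtaining $y$. This changes $Gx$ by at most $\eta\|G_S\|=O(\eta\sqrt L)$. There are at most $2^{2k+k/\eta}$ possible $y$, because $\sqrt k\,y/\eta$ is an integer vector of $\ell_1$ norm at most $k/\eta$.

For each such $y$ and each integer $0\le s\le\lceil\sqrt n\rceil$, consider
$$\max\{\|G_Sy+G_{S^c}z\|:\ \|z\|^2\le1-\|y\|^2,\ \|z\|_1\le s\}.$$
The vector $G_Sy$ is distributed as $\|y\|$ times a single Gaussian column. So this maximum has mean at most $f_n(s+1)$. It is $1$-Lipschitz in $G$, and there are $e^{o(L)}$ pairs $(y,s)$. By (G1), all these maxima are simultaneously at most $f_n(s+1)+o(\sqrt L)$. Take $s=\lceil\|x_{S^c}\|_1\rceil$ and let $\eta\to0$. ∎

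**Lemma 4.** *Uniformly over $1\le s\le t_2$ and $0\le b\le\sqrt k$,*
$$f_{n-k}(s+b)\ge f_n(s)+\sqrt{1-4\delta}\,\tau b-o(\sqrt L).$$

*Proof.* Put $\gamma=e^{-2\delta\nu}$ and reserve $\lceil\gamma n\rceil$ of the $n-k$ columns. For large $n$, the number of other columns is $n'\ge(1-2\gamma)n$. Restricting an $n$-column optimizer to a uniformly random set of $n'$ columns and applying Jensen's inequality gives $f_{n'}(s)\ge(n'/n)f_n(s)$.

Let $x$ be optimal at radius $s$ on the unreserved columns, and put $u=Gx/\|Gx\|$. Form $p=\lceil k/\gamma\rceil$ blocks of reserved columns, each of size $M=\lfloor\gamma n/p\rfloor$. Then $\log M=(1-4\delta)\nu+O(1)$. Let $d$ put weight $b/p$ on the column of each block that has the largest inner product with $u$.

Since $\|d\|^2\le\gamma$ and the supports are disjoint, $x'=\sqrt{1-\gamma}\,x+d$ lies in $B_{s+b}$. Taking the expectation of $u^\top Gx'$ and using (G2),
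$$f_{n-k}(s+b)\ge(1-3\gamma)f_n(s)+(\sqrt{1-4\delta}-o(1))\tau b.$$
By (G3) and (G4), $f_n(s)\le\sqrt m+\tau s+\sqrt k=O(e^{\delta\nu}\sqrt L)$. Hence $\gamma f_n(s)=o(\sqrt L)$. ∎

*Proof of Theorem 3(b).* Let $x\in B_t$ have $\omega\ge\varepsilon$. All estimates below are uniform in $x$ and $t$.

**Case 1: $t\le t_2$.** Put $s=\|x_{S^c}\|_1+2$ and $b=\omega\sqrt k-2$. For large $n$ we have $b\ge0$, and (6) gives $s+b\le t$. Since $\tau=o(\sqrt L)$, combining (7) with Lemmas 3 and 4 yields
$$F(t)-\|Yx\|\ge\big(a\sqrt{1-4\delta}-\kappa\big)\omega\sqrt m-o(\sqrt L)>0.$$

**Case 2: $t>t_2$.** Here the $\ell_2$ budget is worth more than the spike. Let
$$w(t)=\mathbb E\max\{h^\top z:z\in B_t,\ z_S=0\}.$$
This function is concave, with $w(0)=0$. Looking at one row of $G$ gives $w\le f_{n-k}$, and (G3) gives $f_{n-k}\le w+\sqrt m$.

Put $q=\sqrt{1-\varepsilon^2}$. Since $\|x_{S^c}\|\le q$, we have $\|Yx\|\le\|Y_S\|+qF(t/q)$. By (7),
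$$F(t)-\|Yx\|\ge w(t)-q\,w(t/q)-O(\sqrt L).\tag{8}$$

Let $s\mapsto c_0+c_1s$ be a supporting line of $w$ at $t$. Evaluating it at $t/q$ gives $w(t)-q\,w(t/q)\ge(1-q)c_0$. Concavity gives $c_1\le w(t)/t\le w(t_2)/t_2$. Evaluating the line at $t_1$ then gives
$$c_0\ge t_1\Big(\frac{w(t_1)}{t_1}-\frac{w(t_2)}{t_2}\Big).$$

By (G4), $w(t_2)/t_2\le\sqrt{1-2\delta}\,\tau+1$. For a lower bound at $t_1$, form $p=\lceil t_1^2\rceil$ blocks of size $\lfloor(n-k)/p\rfloor$ in $S^c$. Put weight $t_1/p$ on the largest entry of $h$ in each block. By (G2), $w(t_1)/t_1\ge(\sqrt{1-\delta}-o(1))\tau$.

Thus $c_0=\Omega(e^{\delta\nu/2}\sqrt L)$, and the right side of (8) is positive whp. ∎

## 5. Numerical values and conclusions

Table 1 evaluates (5), and Table 2 evaluates the thresholds. These are limiting values, not simulations. Convergence may be slow, because the small parameter is $1/\log(n/k)$.

**Table 1. White Gaussian data, $k\to\infty$.**

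| $m/L$ | $\lambda^k(A)$ | $\mathrm{OPT}_{\ell_1}$ | gap |
|---|---|---|---|
| 0.1 | 24.19 | 29.94 | 23.8% |
| $2/t_*^2$ | 6.009 | 7.802 | **29.8%** |
| 2 | 3.146 | 4.000 | 27.1% |
| 10 | 1.772 | 2.094 | 18.2% |
| 100 | 1.214 | 1.303 | 7.4% |

**Table 2. Sample sizes for a flat spike, in units of $k\log(n/k)$.**

| $\beta$ | $\alpha_0$ (sufficient for $\ell_0$) | $\alpha_1$ (threshold for $\ell_1$) | ratio |
|---|---|---|---|
| 0.1 | 426.5 | 839.5 | 1.97 |
| 1 | 6.52 | 11.66 | 1.79 |
| 10 | 0.263 | 0.373 | 1.42 |

We close with three observations.

1. On white data the gap is largest when $m$ is comparable to $k\log(n/k)$. This is also the scale at which recovery becomes possible.
2. The lower bound on cuts concerns linear inequalities in $(x,|x|)$. It does not cover extended formulations of $\mathrm{conv}(S_k)$.
3. We have not determined the sharp constant for fixed $k$, where $c_*$ is only an upper bound. Our results do not cover $k$ proportional to $n$.

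## Appendix A. Proof of Proposition 1

By Lemma 2, it suffices to treat the Gaussian model. Put $F_0=\max_{S_k}\|Gx\|_\Lambda$. Its variance is at most $\lambda_1=o(V_0)$, so we only need its mean. Fix a small $\eta>0$.

**Upper bound.** Take an $\eta$-net of the unit sphere on each support of size $k$. The union $\mathcal N$ has at most $\binom nk(3/\eta)^k=e^{(1+o(1))L}$ points, and $(1-\eta)F_0\le\max_{\mathcal N}\|Gx\|_\Lambda$. For $\mu>\lambda_1$, Jensen's inequality gives
$$\mathbb E\max_{\mathcal N}\|Gx\|_\Lambda^2\le2\mu\log\sum_{x\in\mathcal N}\mathbb Ee^{\|Gx\|_\Lambda^2/2\mu}=2\mu\log|\mathcal N|-\mu\sum_i\log(1-\lambda_i/\mu).$$
By Lemma 1, this is at most $(1+o(1))V_0$ for a suitable $\mu$.

**Lower bound.** Let $s$ maximize $V_0$. Put $\theta_i=s_i^2-1$ and $\varphi(\theta)=\theta-\log(1+\theta)$, so $\sum_i\varphi(\theta_i)=2L$. Choose $B\ge1$ such that $\log(1+\theta)\le\eta(1+\theta)$ for $\theta>B$. Let $\xi$ have independent coordinates, with $\xi_i\sim N(0,\theta_i)$ if $\theta_i\le B$, and $\xi_i=\sqrt{\varphi(\theta_i)}$ otherwise.

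Let $P$ be the law of $k$ independent standard Gaussian vectors $Z_1,\dots,Z_k\in\mathbb R^m$. Let $Q$ be their law after adding the same independent vector $\xi/\sqrt k$ to each. Put $U=\sum_jZ_j/\sqrt k$. Under $Q$, we have $\mathbb E\|U\|_\Lambda^2\ge(1-\eta)V_0$ and $\operatorname{Var}\|U\|_\Lambda\le(1+B)\lambda_1$. Thus
$$Q\big(\|U\|_\Lambda^2\ge(1-2\eta)V_0\big)\to1.\tag{9}$$

For $J\subset[k]$ with $|J|=tk$, let $R_J$ be the likelihood ratio of $Q$ to $P$ for $(Z_j)_{j\in J}$, with $R_\emptyset=1$. It depends only on $\sum_{j\in J}Z_j/\sqrt{|J|}$, which under $Q$ is a standard Gaussian plus $\sqrt t\,\xi$. Hence, under $Q$, $\log R_J$ has the law of
$$\frac12\sum_{\theta_i\le B}\big[\varphi(t\theta_i)+t\theta_i(g_i^2-1)\big]+\sum_{\theta_i>B}\Big[\frac t2\varphi(\theta_i)+\sqrt{t\varphi(\theta_i)}\,g_i\Big].$$
By convexity of $\varphi$, its mean is at most $tL=|J|\nu$.

For $0\le y\le1/2$ we have $\mathbb Ee^{y(g_i^2-1)/2}\le e^{y^2/2}$. On $[0,B]$ we have $\theta^2\le2(1+B)\varphi(\theta)$. So for $0\le\sigma\le1/(2B)$, the centered variable has moment generating function at most $e^{2(1+B)\sigma^2L}$. Taking $\sigma=\eta/(4(1+B))$ gives
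$$Q\big(R_J>e^{|J|\nu+\eta L}\big)\le e^{-\eta^2L/(8(1+B))}.$$
Let $E$ be the event in (9), intersected with $\{R_J\le e^{|J|\nu+\eta L}\text{ for all }J\}$. Since $2^k=e^{o(L)}$, we have $Q(E)\ge1/2$ for large $n$.

Form $k$ disjoint blocks of $M=\lfloor n/k\rfloor\ge e^\nu/2$ columns of $G$. Let $X$ be the average of $R_{[k]}\mathbf 1_E$ over the $M^k$ ways to choose one column per block. Then $\mathbb EX=Q(E)$.

Suppose two choices agree exactly on $J$. Given their common columns, the two summands are independent. Each has conditional mean at most $R_J\mathbf 1\{R_J\le e^{|J|\nu+\eta L}\}$. Since $\mathbb E_PR_J=1$, their product has mean at most $e^{|J|\nu+\eta L}$. Such pairs form a fraction at most $M^{-|J|}$ of all pairs. Therefore
$$\mathbb EX^2\le\sum_J2^{|J|}e^{\eta L}=3^ke^{\eta L}.$$

By Cauchy–Schwarz, $\Pr(X>0)\ge e^{-2\eta L}$ for large $n$. On this event $F_0^2\ge(1-2\eta)V_0$. The upper tail bound in (G1) now forces
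$$\mathbb EF_0\ge\sqrt{(1-2\eta)V_0}-2\sqrt{\eta\lambda_1L}\ge\big(\sqrt{1-2\eta}-2\sqrt\eta\big)\sqrt{V_0}.$$
Let $\eta\to0$. ∎

## Appendix B. Proof of Propositions 2 and 3

*Proof of Proposition 2.* Here we use the notation of [6]. The pairs $(\lambda_i,v_i)$ are the eigenpairs of $A$, the shift is $\lambda\ge0$, and $I=\{i:\lambda_i>\lambda\}$.

Both models require $x\in T_k$ and $|g_i|\le\theta_i$, where $g_i=v_i^\top x$ and $\theta_i\ge\|v_i\|_{(k)}$. They use auxiliary variables $y\ge|x|$, which we set equal to $|x|$. For $i\in I$, the variable $\xi_i$ is the piecewise linear interpolant of $g_i^2$ on a grid of mesh at most $\theta_i/N$. Thus $0\le\xi_i-g_i^2\le\theta_i^2/(4N^2)$. Put $e_N=\sum_I\theta_i^2/(4N^2)$.

Both models maximize $\lambda+\sum_I(\lambda_i-\lambda)\xi_i-s$. Their remaining constraints are as follows.

- Convex-IP requires $s\ge\sum_{i\notin I}(\lambda-\lambda_i)g_i^2$ and $\sum_I\xi_i+\sum_{i\notin I}g_i^2\le1+e_N$.
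- Pert-Convex-IP requires $\sum_Ig_i^2\le z\le\sum_I\xi_i\le z+e_N$. Here $z=1-s/(\lambda-\bar\lambda)$ and $\bar\lambda=\max_{i\notin I}\lambda_i<\lambda$.

Take $x\in T_k$ satisfying $\mathcal W$ and the $n$ further cuts $w=|v_i|$. These imply $|g_i|\le\theta_i$.

In the first model, set $s$ to its lower bound. The point is feasible and has value at least $x^\top Ax+\lambda(1-\|x\|^2)\ge x^\top Ax$.

In the second model, choose $s$ so that $z=\sum_Ig_i^2$. The point is feasible and has value at least $\sum_I\lambda_ig_i^2+\bar\lambda(1-z)\ge x^\top Ax$. The same argument applies if $A$ is first replaced by some $\bar A\succeq A$, as [6] does to break ties.

Since $n=e^{o(L)}$, Theorem 1(b) applies to the enlarged family after halving $c$. ∎

*Proof of Proposition 3.* For $|S|=k$, let $E_S$ be the $(k+1)$-dimensional space of vectors that are constant outside $S$, with norm $\|\cdot\|_{(k)}$. Take an $\eta$-net of the nonnegative part of its unit ball. Over all $S$, this gives at most $\binom nk(3/\eta)^{k+1}=e^{(1+o(1))L}$ cuts.

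Suppose $x$ satisfies them. Let $M_S$ be the maximum of $w^\top|x|$ on the unit ball of $E_S$. It is attained at a nonnegative $w$, so $M_S\le1+\eta M_S$.

Any $w\ge0$ with $\|w\|_{(k)}\le1$ is dominated by a vector in one of these balls: raise its smaller entries to its $k$th largest entry. Since $\|\cdot\|_{(k)}$ is the support function of $S_k$, it follows that $(1-\eta)x\in\mathrm{conv}(S_k)$. Convexity of the objective completes the proof. ∎

## Appendix C. Proof of Proposition 4

We use the notation of Section 4. The hypothesis is $a^2<\beta-\log(1+\beta)$. By (G5), $\|Y_Sy\|^2/m=\|y\|^2+\beta(v^\top y)^2+o(1)$ uniformly over the unit ball of $\mathbb R^S$. Condition on $Y_S$ with this property.

Let $x$ be a unit vector supported on $R$, where $|R|=k$ and $|R\cap S|=\sigma_0k$. Put $b=\|x_{S^c}\|^2$ and write $\omega^2=\sigma(1-b)$, with $\sigma=0$ if $b=1$. Flatness of $v$ gives $\sigma\le\sigma_0$. Conditionally, $Yx$ has the law of $Y_Sx_S+\sqrt b\,g$.

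Put $p=\beta/(1+\beta)$. For a fixed vector $z$,
$$\mathbb Ee^{p\|z+\sqrt b\,g\|^2/2}=(1-pb)^{-m/2}\exp\Big(\frac{p\|z\|^2}{2(1-pb)}\Big).$$
For $c>0$, Markov's inequality therefore gives
$$\Pr(x^\top Ax\ge1+\beta-c)\le e^{-(1-\sigma_0)L}\exp\Big(\frac m2\big[\Psi(b,\sigma)+c+o(1)\big]\Big),\tag{10}$$
where
$$\Psi(b,\sigma)=-\log(1-pb)+\frac{p(1-b)(1+\beta\sigma)}{1-pb}-\beta+(1-\sigma)a^2.$$

The function $\Psi$ is affine in $\sigma$. At $\sigma=0$, its derivative in $b$ is $p^2(1-b)/(1-pb)^2\ge0$. Hence
$$\Psi(b,0)\le\Psi(1,0)=\log(1+\beta)-\beta+a^2<0.$$
At $\sigma=1$,
$$\Psi(b,1)=-\log(1-pb)-\frac{pb}{1-pb}<0\qquad(b>0).$$
So $\Psi<0$ on $[0,1]^2$ except at $(0,1)$. By compactness, there is $c>0$ with $\Psi\le-2c$ whenever $\omega\le1-\varepsilon/2$.

Choose $\eta\le\varepsilon/2$ with $(1-\eta)^2(1+\beta)>1+\beta-c$. Take an $\eta$-net of the unit sphere on each support. For a given $\sigma_0$, the number of net points is at most
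$$2^k\binom n{(1-\sigma_0)k}(3/\eta)^k\le e^{(1-\sigma_0)L+O(k)}.$$
By (10) and a union bound, whp every net point with $\omega\le1-\varepsilon/2$ has value below $1+\beta-c$.

A maximizer of (SPCA) has value $\lambda^k(A)\ge v^\top Av=1+\beta+o(1)$. Its nearest net point on the same support has value at least $(1-\eta)^2\lambda^k(A)$, which exceeds $1+\beta-c$ whp. That net point therefore has $\omega>1-\varepsilon/2$, and the maximizer has $\omega\ge1-\varepsilon$. ∎
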